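# The Price of Consistency for Max-Sum Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a polynomial-time clustering function, in the axiomatic sense of Bosagh Zadeh and Carlsson, can approximate minimum $k$-cut. Without the axioms, a Gomory-Hu tree gives ratio 2. With them, the best ratio on $n$ points is $\Theta(n^2)$ unless P = NP, and Single-Linkage attains it. Randomization changes the answer. One run of Karger's contraction algorithm satisfies the axioms for every seed, and we show that its expected ratio is $O(\log^2 n)$. Expected ratio $o(\log n)$ is impossible unless NP = RP. Both lower bounds come from a dichotomy between sum-like and single-link behavior, which assumes no symmetry, locality or continuity.

## 1 Introduction

A clustering method can be judged by the axioms it satisfies, by the quality of its output, or by its running time. This paper asks what can be achieved when all three matter.

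Bosagh Zadeh and Carlsson (2012) study two methods in the Q-Clustering framework of Narasimhan et al. (2006). Single-Linkage cuts a maximum spanning tree. Max-Sum maximizes the similarity inside clusters, which amounts to finding a minimum $k$-cut. Because that problem is NP-hard, they pass to the 2-approximations given by greedy splitting and by cutting a Gomory-Hu tree, and they treat these as clustering functions too.

This substitution loses the Consistency axiom, already on four points (Theorem 1). One would expect some other approximation algorithm to retain it. We show that none improves on Single-Linkage by more than a constant factor, although Single-Linkage never adds two similarities. Unless P = NP, no polynomial-time clustering function has ratio $n^2/300$ (Theorem 11).

The reason is a rigidity theorem (Theorem 8). A clustering function with a finite ratio has two options. It may judge the link between two groups by its strongest edge, at least on a large set of points, and then it approximates badly. Otherwise it adds powers of rescaled similarities exactly, and we can use it to find cliques.

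The theorem allows the function to treat every edge differently. It therefore applies to each seed of a randomized algorithm, and gives an $\Omega(\log n)$ lower bound (Theorem 12). We match this up to one logarithmic factor by Single-Linkage with randomly rescaled edges (Theorem 13).

### 1.1 Previous Work

The axioms come from Kleinberg (2003), in the fixed-$k$ form of Zadeh and Ben-David (2009). The latter prove Consistency for Single-Linkage and for exact Min-Sum optimization. Other axiomatic work, such as Ackerman et al. (2010) and Kuroda et al. (2026), concerns characterization and existence rather than approximation.

Goldschmidt and Hochbaum (1994) show that minimum $k$-cut is NP-hard, by a reduction from Clique, and polynomial for fixed $k$. The two 2-approximations are due to Saran and Vazirani (1995). The factor 2 is optimal under the Small Set Expansion Hypothesis (Manurangsi, 2018).

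Random contraction, including its description through spanning trees, is due to Karger (1993). Its analyses, from Karger and Stein (1996) to Gupta et al. (2020b), bound the probability of returning a specified cut. We know of no earlier polylogarithmic bound on the expected cut from one run. We borrow the continuous-time view used by Gupta et al. (2020a), and the device of running the process away from a fixed cut (Harris and Srinivasan, 2018).

If edges are regarded as bidders, Consistency says that an allocation rule is monotone and non-bossy. Lemma 3 is an analogue of the rationalizability theorem of Mishra and Quadir (2014). Theorem 8 is in the spirit of Roberts (1979) and Nath and Sen (2015), whose theorems need much richer domains. The inequality in Lemma 2(b) is that of certified algorithms (Makarychev and Makarychev, 2020). Our identification of a $p$-norm follows Bohnenblust (1940).

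### 1.2 Formal Preliminaries

Let $S=\{1,\dots,n\}$. A *similarity function* $s$ assigns a positive rational number to each edge of the complete graph on $S$. Our lower bounds apply, by restriction, to functions that also accept real similarities. A *partitioning function* $F$ maps $(s,k)$ to a partition of $S$ into $k$ nonempty parts. When $k$ is fixed we write $F(s)$, and we put $m=n-k$.

An edge is *inner* for a partition $\Gamma$ if it lies within a part, and *outer* otherwise. The set of inner edges is $I(\Gamma)$, and $s(E)$ is the total similarity of an edge set $E$. If $g$ is a pair of parts of a partition $P$, then $P+g$ is obtained by merging them. Two partitions of the form $P+g$ and $P+g'$ are *neighbors*.

#### 1.2.1 Max-Sum

The *cut* of $\Gamma$ is the total similarity of its outer edges, and OPT is the least cut of a $k$-partition. The *ratio* of $F$ at $(n,k)$ is the supremum over $s$ of $\mathrm{cut}(F(s))/\mathrm{OPT}$.

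*Exact Max-Sum* returns the first optimal partition in a fixed order. *Greedy splitting* repeatedly removes the cheapest cut inside a current part. *Gomory-Hu cutting* deletes the $k-1$ lightest edges of a Gomory-Hu tree.

#### 1.2.2 Single-Linkage

Single-Linkage inserts edges in decreasing order of similarity until $k$ components remain. Ties follow a fixed order of the edges.

#### 1.2.3 Random Contraction

Let $q=2^{\lceil 20\log_2 n\rceil}$. The seed consists of independent uniform integers $i_e\in\{1,\dots,q\}$, one for each edge. Put
$$\xi_e=\sum_{l=0}^{i_e-1}\frac1{q-l}.$$
*Random Contraction* runs Single-Linkage on the similarities $s(e)/\xi_e$. The $\xi_e$ are discretized exponential variables. With exact exponentials, this is Karger's algorithm stopped at $k$ vertices.

## 2 Approximation Results

### 2.1 Axioms

> **Scale-Invariance.** $F(ts,k)=F(s,k)$ for every rational $t>0$.
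>
> **$k$-Richness.** Every $k$-partition is an output of $F(\cdot,k)$.
>
> **Consistency.** Raising inner edges of $F(s,k)$ and lowering its outer edges does not change the output.

A *clustering function* is a partitioning function satisfying all three. A finite ratio implies $k$-Richness.

A *randomized clustering function* also takes a uniform seed, of length polynomial in $n$, and is a clustering function for each value of the seed. Its *expected ratio* is the supremum over $s$ of $\mathbb E[\mathrm{cut}(F(s))]/\mathrm{OPT}$.

**Theorem 1.** *Exact Max-Sum, Single-Linkage, and Random Contraction with any fixed seed are clustering functions. Single-Linkage has ratio at most $n^2/2$. Greedy splitting and Gomory-Hu cutting violate Consistency.*

*Proof.* Scale-Invariance and $k$-Richness are immediate. The changes allowed by Consistency at an output $\Gamma$ cannot increase $\mathrm{cut}(\Gamma)-\mathrm{cut}(\Gamma')$ for any $\Gamma'$. This settles exact Max-Sum. The edges inserted by Single-Linkage precede all outer edges, and still do after these changes. The same holds with fixed edge multipliers.

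Let $e$ be the heaviest outer edge of Single-Linkage. The edges at least as heavy as $e$ form a graph with fewer than $k$ components. Hence $\mathrm{OPT}\ge s(e)$, while the output has cut at most $\binom n2s(e)$.

For the last claim, take $k=3$ and four points with
$$s(ab)=50,\quad s(cd)=40,\quad s(bc)=s(bd)=30,\quad s(ac)=s(ad)=1.$$
Greedy splitting removes cuts of weights 52 and 60, and the Gomory-Hu weights are $52,62,71$. Both methods return $a\,|\,b\,|\,cd$. Now lower the outer edges $bc$ and $bd$ to 1. Greedy splitting removes cuts of weights 4 and 40, and the Gomory-Hu weights are $4,42,52$. Both methods return $ab\,|\,c\,|\,d$. ∎

### 2.2 Properties

Through Lemma 10, fix $k\ge4$ and $m\ge5$, and let $F$ be a clustering function with finite ratio $\rho$. To define the two properties in the dichotomy, we first extract numerical scores from $F$.

**Lemma 2.** *Let $F(s)=\Gamma$, and let $\Gamma'$ be a $k$-partition.*

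*(a) If $F(s')=\Gamma'$ and $s'$ agrees with $s$ on $I(\Gamma)\triangle I(\Gamma')$, then $\Gamma'=\Gamma$.*

*(b) $s(I(\Gamma')\setminus I(\Gamma))\le\rho\, s(I(\Gamma)\setminus I(\Gamma'))$.*

*Proof.* For (a), use $\max(s,s')$ on edges inner for both partitions, $\min(s,s')$ on edges outer for both, and the common value elsewhere. Consistency makes the output both $\Gamma$ and $\Gamma'$. For (b), lower the edges outer for both toward zero and use $\mathrm{cut}(\Gamma)\le\rho\,\mathrm{cut}(\Gamma')$. ∎

A *bundle* on two disjoint nonempty sets $A,B$ is a nonnegative real vector $x$ indexed by the edges of $A\times B$. Its total weight is $|x|$. We pad bundles with zeros when their sets are enlarged. An edge $e$ also denotes the bundle with a single entry 1 at $e$.

Let $Q$ have $k+j$ parts, where $j\in\{1,2\}$, and place positive rational bundles on at least $j$ pairs of parts. The associated *contest* is the similarity function with these bundles, a large value inside each part, and a small value $\varepsilon$ elsewhere.

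In a contest, $F$ merges $j$ of the given pairs. Indeed, no part is split once the large value exceeds $\rho$ times the total of the other values. If fewer than $j$ given pairs were inner, we could split a cluster along $\varepsilon$-edges and merge across a given outer pair. This contradicts Lemma 2(b) once every given bundle weighs more than $\rho n^2\varepsilon$.

**Lemma 3.** *Each $(k+1)$-partition $P$ has a score function $\varphi_P$ on the bundles between its parts. It is continuous, nondecreasing, homogeneous of degree one, and positive on nonzero bundles. Moreover:*

*(a) If $F(s)=P+g$, the bundle of $s$ on $g$ has the largest score among the bundles of $s$.*

*(b) For nonzero $x,y$ on different pairs, $\varphi_P(x)/|x|\le\rho\,\varphi_P(y)/|y|$.*

*Proof.* For positive rational bundles on different pairs, write $x\succ y$ if some $s$ extending both has $F(s)=P+g$, where $g$ is the pair of $x$. Lemma 2(a) excludes having both $x\succ y$ and $y\succ x$. Contests show that one of these holds, and that $\succ$ is transitive on three distinct pairs. By the axioms, $\succ$ is monotone and invariant under common scaling.

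Let $\theta(x,y)=\sup\{t:x\succ ty\}$. Lemma 2(b) gives $0<\theta(x,y)\le\rho|x|/|y|$. We also have $\theta(x,y)\theta(y,x)=1$, and $\theta(x,y)\theta(y,z)=\theta(x,z)$ on three distinct pairs.

Fix a bundle $o$, and put $\varphi_P(x)=\theta(x,o)$ off the pair of $o$. On that pair put $\varphi_P(x)=\theta(x,y)\varphi_P(y)$, for any $y$ on another pair. The identities show that this is independent of $y$, and that always $\theta(x,y)=\varphi_P(x)/\varphi_P(y)$. This gives (a) and (b).

Extend $\varphi_P$ to any bundle $x$ by the infimum over positive rational $x'\ge x$. The extension is monotone and homogeneous. It is continuous because, for each such $x'$ and each $\delta>0$, all bundles near $x$ lie between $(1-\delta)x$ and $(1+\delta)x'$. Inequality (b) passes to the limit and gives positivity. ∎

We can now state the two properties. The first generalizes Max-Sum, and the second generalizes Single-Linkage.

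> **Power-Sum.** There are $0<p<\infty$ and constants $a_e,c_P>0$ such that $\varphi_P(x)=c_P\big(\sum_e(a_ex_e)^p\big)^{1/p}$ for all $P$ and $x$.
>
> **Single-Link on $V$.** $\varphi_P(x)=\max_e x_e\varphi_P(e)$ whenever $x$ joins two parts of $P$ contained in $V$.

### 2.3 Dichotomy Theorem

So far, scores for different partitions are unrelated. Contests with two merges relate them.

**Lemma 4.** *Let $Q$ have $k+2$ parts, with nonzero bundles on at least two pairs and zero on the others. Then some $\Gamma$, obtained by merging two of the given pairs, has the following property. For every $(k+1)$-partition $P$ between $Q$ and $\Gamma$, the pair of $P$ merged in $\Gamma$ has the largest score.*

*Proof.* Approximate the bundles by positive rational ones, form contests with $\varepsilon\to0$, and apply Lemma 3(a). Some outcome recurs infinitely often, and the scores are continuous. ∎

**Lemma 5.** *If $A,B$ are parts of both $P$ and $P'$, then $\varphi_P$ and $\varphi_{P'}$ are proportional on bundles on $A\times B$.*

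*Proof.* Any two partitions of the remaining points into $k-1$ parts are joined by a chain of neighbors: take spanning forests and exchange edges one at a time. So assume $P=Q+g$ and $P'=Q+g'$, where $g\ne g'$ do not involve $A$ or $B$.

Choose nonzero bundles $y$ on $g$ and $z$ on $g'$ with equal scores in $Q+AB$. Normalize so that $\varphi_P(z)=\varphi_{P'}(y)=1$. Suppose that $\varphi_{P'}(x)<t<t'<\varphi_P(x)$ for a bundle $x$ on $A\times B$. Apply Lemma 4 to $x,ty,t'z$. Each outcome is impossible:

- $Q+g+g'$, because $x$ outscores $t'z$ in $P$;
- $Q+g'+AB$, because $ty$ outscores $x$ in $P'$;
- $Q+g+AB$, because $t'z$ outscores $ty$ in $Q+AB$.

Thus $\varphi_P(x)\le\varphi_{P'}(x)$. The reverse inequality is symmetric. ∎

A *triad* consists of three disjoint nonempty sets $A,B,C$ with at most $m+1$ points in all. We use $x,y,z$ for bundles on $B\times C$, $A\times C$, $A\times B$, respectively. A *frame* for the triad is a $(k+2)$-partition $Q$ having these sets as parts, together with a nonzero bundle $o$ on a pair $g\notin\{AB,AC,BC\}$. Given a frame, put
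$$v=\varphi_{Q+g},\qquad u_A(y,z)=\frac{\varphi_{Q+BC}(y+z)}{\varphi_{Q+BC}(o)},$$
and define $u_B(x,z)$ and $u_C(x,y)$ in the same way. All statements below also hold with $A,B,C$ permuted.

**Lemma 6.** *If $v(x)=v(y)\ge v(z)$, then $u_A(y,z)=u_B(x,z)$.*

*Proof.* By symmetry and continuity, it suffices to prove $u_A\le u_B$ for nonzero bundles with $v(x)>\max(v(y),v(z))$. Suppose $u_B<t<u_A$, and apply Lemma 4 to $x,y,z,to$. Merging all of $A,B,C$ is excluded by the scores in $Q+AC$. Merging $g$ and $BC$ is excluded by those in $Q+BC$. Merging $g$ with either of the other two pairs is excluded by those in $Q+g$. ∎

Taking $z=0$ gives a constant $\gamma>0$ with
$$u_A(y,0)=v(y)/\gamma,\qquad u_B(x,0)=v(x)/\gamma.$$
Taking $x=0$ and $y=0$ in the permuted identities gives constants $\alpha$ and $\beta$, respectively. We call $(\alpha,\beta,\gamma)$ the *profile* of the frame.

If $g$ is chosen disjoint from the triad, the first equation shows that enlarging $A\times C$ to $A\times(B\cup C)$ preserves ratios of scores. Together with Lemma 5, this gives an intrinsic *strength* $N$ for bundles on any two sets with at most $m+1$ points in all. It is defined up to a constant factor and is unaffected by padding.

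Within a triad we may normalize the strengths by
$$N(y+z)=\beta\gamma\,u_A(y,z),\quad N(x+z)=\alpha\gamma\,u_B(x,z),\quad N(x+y)=\alpha\beta\,u_C(x,y).$$
These agree where they overlap, since they give
$$N(x)=\alpha v(x),\qquad N(y)=\beta v(y),\qquad N(z)=\gamma v(z).\tag{1}$$
Thus, up to one common factor, all strengths in a triad are independent of the frame and survive enlargement of the triad. The profile may still vary. If $x,y,z$ are *unit* bundles, meaning that they have strength 1, Lemma 6 becomes
$$N\big(y+\tfrac t\beta z\big)=N\big(x+\tfrac t\alpha z\big)\qquad(0\le t\le\gamma).\tag{2}$$

A *witness* is a triad with unit bundles $x,y,z$ such that at least one of
$$h_A=N(y+z),\qquad h_B=N(x+z),\qquad h_C=N(x+y)$$
exceeds 1. Its profiles are those of all frames of the triad and of its enlargements. The *odd position* of a nonconstant profile is the position of its minimum if that is unique, and otherwise the position of its maximum.

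**Lemma 7.** *The profiles of a witness are either all constant, or all nonconstant with the same odd position.*

*Proof.* Call a profile *active at $C$* if the common value in (2) at $t=\gamma$ exceeds 1. We use three facts.

(i) If $\gamma>\min(\alpha,\beta)$, the profile is active at $C$, by monotonicity.

(ii) Two profiles active at $C$ have the same $\alpha/\beta$. To see this, choose a level above 1 and below both common values. Let $t_1,t_2>0$ be the first values of $t$ at which $N(y+tz)$ and $N(x+tz)$ reach that level. By (2), both profiles satisfy $\beta t_1=\alpha t_2$.

(iii) If $\alpha=\beta\le\gamma$, then $h_A=h_B$ by (2). In this case, activity at $A$ and activity at $B$ are each equivalent to $h_C>1$.

Suppose some profile has a unique minimum at $C$. It is active at $A$ and $B$. Let $(\alpha',\beta',\gamma')$ be another profile. If this one is active at $A$, then (ii) gives $\beta'>\gamma'$, so it is active at $B$, and then $\alpha'>\gamma'$. Its odd position is therefore $C$. The same holds if it is active at $B$. If it is active at neither, then $\alpha'=\beta'\le\gamma'$ and $h_C=1$. It cannot be constant, since that would give $h_A=h_B=h_C=1$. So its odd position is again $C$.

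Now suppose that no profile has a unique minimum, and that one has $\alpha=\beta<\gamma$. If another is not of this form, we may assume it has $\beta'=\gamma'\le\alpha'$. By (iii), $h_A=h_B=h_C$, so all three exceed 1. Both profiles are then active at $A$, and $\beta/\gamma\ne\beta'/\gamma'$ contradicts (ii). ∎

**Theorem 8.** *Let $k\ge4$ and $n-k\ge5$, and let $F$ be a clustering function with finite ratio. Let $V_1,V_2\subseteq S$ be disjoint, with $|V_1|+|V_2|\le n-k+1$. Then $F$ is Power-Sum, or it is Single-Link on $V_1$ or on $V_2$.*

*Proof.* Assume that $F$ is Single-Link on neither set.

1. *Each $V_i$ contains a witness.* Take a bundle in $V_i$ that is stronger than each of its individual entries, on as few points as possible. Split one of its sides to write it as $y+z$. By minimality, $N(y+z)>\max(N(y),N(z))$. Scale up the weaker summand until the strengths agree, normalize, and add any unit $x$.

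2. *All profiles are constant.* Suppose both witnesses have odd positions. Relabel one so that these positions differ, and unite the two triads set by set. A profile of the union contradicts Lemma 7. So one witness has only constant profiles.

   In a triad with a constant profile, (2) gives $h_A=h_B=h_C$ for all unit $x,y,z$. The common value does not depend on these bundles, because each expression omits one of them. For our witness, call it $M>1$. Choosing one point from each set gives a three-point witness with value $M$, all of whose profiles are constant by Lemma 7.

   Any disjoint triple inherits this property, by uniting the two triples. Since $n\ge7$, any two triples are linked by a chain in which consecutive triples are disjoint. Every triad enlarges a triple. Hence every profile is constant, and every triad has value $M$.

3. *If $N(y)\ge N(z)$, then $N(y+z)$ depends on $y$ only through $N(y)$. If also $|C|\ge2$, it depends on $z$ only through $N(z)$.* The first assertion follows from (2). For the second, take $a\in A$ and distinct $c,d\in C$. Let $y$ and $w$ be unit multiples of the edges $ac$ and $ad$. For a unit bundle $z$, and for $t\ge1$ and $0\le\lambda\le t$, put
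$$G_z(t)=N(ty+z),\qquad H_\lambda(t)=N(ty+\lambda w).$$
Apply the first assertion to two groupings of $ty+\lambda w+z$, using the triads $(A,B,C)$ and $(A,\{d\},(B\cup C)\setminus\{d\})$. This gives
$$G_z(H_\lambda(t))=H_\lambda(G_z(t)).$$
So if $G_z$ and $G_{z'}$ agree at $t$, they agree at every $H_\lambda(t)$, that is, throughout $[t,Mt]$. They agree at $t=1$, and hence for all $t\ge1$.

4. *Strengths combine as a $p$-norm.* Fix a point $a$. For $t\ge t'\ge0$, let $t\circ t'=t'\circ t$ be the strength of the sum of two edges at $a$, scaled to have strengths $t$ and $t'$. Step 3 lets us change either edge, so the choice does not matter. It also gives
$$N(y+z)=N(y)\circ N(z)\quad\text{if }a\in A,\ |C|\ge2,\ N(y)\ge N(z).\tag{3}$$
Take four edges at $a$, with strengths $t_1,t_2,t_3,0$. Grouping them as $12\,|\,34$ and as $14\,|\,23$ shows that $\circ$ is associative.

   Let $b_j=1\circ\dots\circ1$, with $j$ terms. This sequence is nondecreasing, $b_2=M$, and homogeneity gives $b_{ij}=b_ib_j$. Comparing powers of $j$ with powers of 2 yields $b_j=j^{1/p}$, where $2^{1/p}=M$. Thus $i^{1/p}\circ j^{1/p}=(i+j)^{1/p}$. By homogeneity and continuity, $t\circ t'=(t^p+t'^p)^{1/p}$. The exponent does not depend on $a$.

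5. *Every bundle satisfies $N(x)^p=\sum_e(x_eN(e))^p$.* Let it lie on $A\times D$ with $|A|\le|D|$, and induct on $|A|+|D|$. The case $|D|=1$ is trivial. Otherwise let $z$ be the weakest of its restrictions to the sets $A\times\{b\}$, $b\in D$, and let $y$ be the rest. Then $N(y)\ge N(z)$. Apply (3) and the induction hypothesis. If $|D|=2$, first pad $y$ with one new point, which uses at most five points in all.

6. *The edge weights are global.* Let $ab$ and $ac$ be outer edges of a $(k+1)$-partition $P$. We claim that $\varphi_P(ab)/\varphi_P(ac)=N(ab)/N(ac)$, which is independent of $P$. This holds by definition if $b,c$ share a part. Otherwise, split a point other than $a,b,c$ from some nonsingleton part of $P$. This produces a frame with $v=\varphi_P$ for the parts containing $a,b,c$. The claim follows from (1) and Step 2.

   Fix an edge $e_0$, and put $a_e=\varphi_P(e)/\varphi_P(e_0)$ for any $P$ separating all their endpoints. This is a product of at most two ratios of adjacent edges, so it does not depend on $P$. For adjacent $e,f$, a partition separating the at most five endpoints of $e,f,e_0$ shows that $N(e)/N(f)=a_e/a_f$. The outer edges of any $P$ form a connected graph, so $\varphi_P(e)/a_e$ is a constant $c_P$. With Step 5, $F$ is Power-Sum. ∎

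### 2.4 Approximation Theorems

Table 1 shows that polynomial time, Consistency and determinism are each needed for the quadratic lower bound.

| | Consistency | Polynomial time | Deterministic | Ratio |
|---|:-:|:-:|:-:|---|
| Exact Max-Sum | ✓ | NP-hard | ✓ | $1$ |
| Greedy splitting, Gomory-Hu cutting | × | ✓ | ✓ | at most $2$ |
| Random Contraction | ✓ | ✓ | × | $O(\log^2n)$ expected |
| Single-Linkage | ✓ | ✓ | ✓ | at most $n^2/2$ |

*Table 1: All these methods are Scale-Invariant and $k$-Rich.*

Suppose $F$ is Power-Sum, and describe inputs by the weights $w_e=(a_es(e))^p$. By Lemma 3(a), no neighbor of the output has greater inner weight. Consistency upgrades this local optimality to global optimality on a hard family of inputs.

Call point 1 the *root*, and let $T$ be the total weight of the edges not incident to it. For an $m$-set $B\subseteq S\setminus\{1\}$, let $\Gamma_B$ consist of $B\cup\{1\}$ and $k-1$ singletons. Write $w(B)$ for its inner weight.

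**Lemma 9.** *Let $F$ be Power-Sum and $d\ge1$. If every root edge weighs more than $8^dT$, the output is some $\Gamma_B$, and $w(K)\le w(B)$ for every $m$-set $K\subseteq S\setminus\{1\}$ with $|B\setminus K|\le d$.*

*Proof.* If a cluster without the root had two points, moving one to the root's cluster would give a heavier neighbor. So the output is some $\Gamma_B$. The case $d=1$ is local optimality.

Now induct on $d$, and suppose $|B\setminus K|=d\ge2$ and $w(K)>w(B)$. Call an $m$-set *mixed* if it lies between $B\cap K$ and $B\cup K$ and differs from $B$ and $K$. By induction, mixed sets weigh at most $w(B)$.

Choose distinct $b,b'\in B\setminus K$ and $c\in K\setminus B$. The sets $D=B-b'+c$ and $D'=K-c+b'$ are mixed. Comparing root edges gives $w(D)+w(D')\ge w(B)+w(K)-2T$, so $w(D)\ge w(K)-2T$. Since $D$ contains $b$ and $c$, we can raise $bc$ by less than $2T$ so that the heaviest mixed set has weight strictly between $w(B)$ and $w(K)$.

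Put $L=8^dT$. Lower the root edges of points outside $B\cup K$ into $(3L/8,L/2)$. Raise those of points in $B\cap K$ until they exceed all other root edges by more than $3T$. All choices are from open intervals, so rational similarities realize them.

The new non-root weights total less than $3T$, so the lemma applies to the new input with $d-1$. Let its output be $\Gamma_{B'}$. Single swaps show that $B\cap K\subseteq B'\subseteq B\cup K$. Among such sets, the changes to root edges preserve differences of weight. Hence $B'\ne B$, because a mixed set is heavier, and $B'$ is not mixed, because $K$ is heavier. So $B'=K$. But no edge of $I(\Gamma_B)\triangle I(\Gamma_K)$ was changed, contradicting Lemma 2(a). ∎

**Lemma 10.** *Suppose $k\le n/2$, $\rho\le2^b$, and $F$ is Power-Sum with $p\le2\log_2n$. A single algorithm, given $n,k,b$ and oracle access to $F$, finds a maximum clique in any graph with at most $k$ vertices in time polynomial in $n$ and $b$.*

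*Proof.* We first learn the parameters, normalized by $a_{e_0}=1$. Lemma 3(b) gives $a_e/a_f\le\rho$ for all edges. Comparing a two-edge bundle $e/a_e+f/a_f$ with a bundle $e'/a_{e'}$ on another pair gives $2^{1/p}\le2\rho^2$. So $1/p\le2b+1$.

A contest with one merge compares the scores of two positive rational bundles in one oracle call. By the bounds above, replacing zero entries by numbers of size $2^{-\mathrm{poly}(n,b,\ell)}$ changes the scores in question by a relative amount below $2^{-\ell}$. Binary search therefore finds every $a_e$, and then $2^{1/p}$, to $\ell$ significant bits in time polynomial in $n,b,\ell$.

To look for a $j$-clique, add $m-j$ universal vertices to the graph, and then isolated vertices until there are $n-1$. Add the root. Prescribe weight 2 on edges of the graph, weight 1 on its non-edges, and weight $8^mn^2$ on root edges.

The quantities $p$, $1/p$, $|\log a_e|$ and $\log w_e$ are polynomially bounded. So a polynomial $\ell$ suffices to compute rational similarities $s(e)\approx w_e^{1/p}/a_e$ that realize every weight to within $1/n^2$. By Lemma 9 with $d=m$, the output maximizes $w(B)$. The error in each $w(B)$ is below $1/2$, so $B$ is an $m$-clique if one exists. Such a clique contains a $j$-clique of the original graph. Try every $j$. ∎

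Call $F$ *nearly Single-Link on $V$* if $\varphi_P(x)\le2\max_ex_e\varphi_P(e)$ whenever $x$ joins two parts contained in $V$. A Power-Sum function with $p>2\log_2n$ has this property on every set.

Fix disjoint sets $V_1,V_2$ of size $\lfloor n/4\rfloor$. For large $n$ and $4\le k\le n/2$, Theorem 8 gives the following alternative.

> $(*)$ A clustering function with ratio at most $2^b$ is nearly Single-Link on $V_1$ or $V_2$, or it satisfies the hypotheses of Lemma 10.

**Theorem 11.** *Fix $0<\delta<1$ and assume P ≠ NP. Every polynomial-time clustering function has, for infinitely many $n$, ratio greater than $n^2/300$ at every $k$ with $n^\delta\le k\le n/2$.*

*Proof.* Suppose $F$ is nearly Single-Link on $V_i$. Choose $P$ with three parts $A,B,C\subseteq V_i$ of size $h=\lfloor n/12\rfloor$. Let $e$ have the largest score among the edges of $A\times B$ and $A\times C$, say $e\in A\times B$. The all-ones bundle on $A\times C$ has weight $h^2$ and score at most $2\varphi_P(e)$. Lemma 3(b) gives $\rho\ge h^2/2$, which exceeds $n^2/300$ for large $n$.

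If the theorem failed, then by $(*)$ every large $n$ would have a $k$ in the stated range to which Lemma 10 applies. Given a graph, choose a polynomially large $n$ with $n^\delta$ at least its number of vertices. Run the algorithm of Lemma 10, within its time bound, for every $k$ in the range. The largest clique returned is a maximum clique, so P = NP. ∎

**Theorem 12.** *Fix $0<\delta<1$ and assume NP ≠ RP. Every polynomial-time randomized clustering function has, for infinitely many $n$, expected ratio greater than $(\log_2n)/400$ at every $k$ with $n^\delta\le k\le n/2$.*

*Proof.* Let $n$ be large, and suppose the expected ratio at such a $k$ is at most $(\log_2n)/400$. Then every seed has ratio at most $2^{\mathrm{poly}(n)}$. We show that Lemma 10 applies to at least half the seeds. If the theorem failed, the preceding reduction with a random seed would then put Clique in RP.

Otherwise, by $(*)$, at least a quarter of the seeds are nearly Single-Link on one fixed set $V\in\{V_1,V_2\}$.

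1. *A random input.* Let $D=\lfloor\frac14\log_2n\rfloor$. Divide $V$ into a core of $2D$ points and $h$ satellites, and divide $S\setminus V$ into $k-2$ groups. Give weight $D$ to the edges inside the core and inside each group.

   Choose a uniform satellite $v^*$, and join it to a uniform core point with weight 3. Join every other satellite, with weight 1, to an independent uniform $D$-subset of the core. All remaining edges have a tiny weight $\varepsilon$.

   Let $\Gamma^*$ consist of $\{v^*\}$, $V\setminus\{v^*\}$ and the groups. Its cut is at most 4. Every other $k$-partition splits one of its parts, and so has cut at least $D$.

2. *A tournament.* Fix a seed that is nearly Single-Link on $V$. For each satellite $v$, rank its edges to the core by strength, and let $e_v$ be the $D$th weakest. Let $P_{vv'}$ consist of $\{v\}$, $\{v'\}$, the rest of $V$, and the groups. Say that $v$ *dominates* $v'$ if $e_v$ scores at least as much as $e_{v'}$ in $P_{vv'}$.

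   Among any $j$ satellites, one dominates at least $(j-1)/2$ others. Hence at least half the satellites dominate at least $h/5$ others.

3. *The output is often wrong.* With probability at least $1/4$, the point $v^*$ is such a satellite and its chosen edge is at least as strong as $e_{v^*}$. Each other satellite receives exactly its $D$ weakest edges with probability at least $4^{-D}\ge n^{-1/2}$. So with probability at least $1/5$ in total, this also happens to some $v$ dominated by $v^*$.

   At $\varepsilon=0$, the bundle joining $v^*$ to the rest of $V$ then has score at least $3\varphi(e_{v^*})$ in $P_{vv^*}$. The bundle of $v$ has score at most $2\varphi(e_v)$, which is smaller. There are finitely many seeds and inputs, so one $\varepsilon>0$ preserves all these strict inequalities. By Lemma 3(a), the output is not $\Gamma^*$.

The expected cut over seeds and inputs is at least $D/20$. Some input therefore has expected ratio at least $D/80>(\log_2n)/400$, a contradiction. ∎

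**Theorem 13.** *Random Contraction has expected ratio $O(\log^2n)$, uniformly over $2\le k\le n$.*

*Proof.* Let edge $e$ arrive at time $\xi_e/s(e)$, so that the algorithm inserts edges in order of arrival. Fix an optimal partition $\Gamma^*$ with cut $\lambda$, and choose a root in each of its parts.

The *inner process* inserts only the inner edges of $\Gamma^*$. Its state $X(t)$ is the number of components without a root, which falls from $m$ to 0. Let $t_j$ be the time at which it leaves state $j$, with $t_{m+1}=0$. Let $W_j$ be the weight of the inner edges joining different components in state $j$. Put
$$Z=\max_{1\le j\le m}t_jW_j/j.$$

1. *The expected cut is $O(\lambda(1+\mathbb EZ))$.* Let $Y(t)$ count the outer edges of $\Gamma^*$ that arrive by time $t$. If the algorithm stops in inner state $j$, its cut is at most $\lambda+W_j$. Here $W_0=0$, and $j\ge1$ requires $Y(t_j)\ge j$. So the cut is at most $\lambda+ZR$, where
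$$R=\max\big(\{0\}\cup\{j/t_j: j\ge1,\ Y(t_j)\ge j\}\big).$$
Since $\Pr(\xi_e\le u)\le u$, we have $\Pr(Y(t)\ge j)\le(\lambda t)^j/j!$. Condition on the inner process, which is independent of $Y$. The term $j=1$ has mean at most $\lambda$. For $a\ge6$, the probability that a term with $j\ge2$ exceeds $a\lambda$ is at most
$$\sum_{j\ge2}\Pr\big(Y(j/(a\lambda))\ge j\big)\le\sum_{j\ge2}(3/a)^j=O(a^{-2}).$$
Thus $R$ has conditional mean $O(\lambda)$.

2. *It suffices to bound $\mathbb EZ$ for exponential variables.* Write $i_e=\lceil qU_e\rceil$ with $U_e$ uniform on $(0,1)$. With probability $1-O(n^{-4})$, all $U_e$ lie in $[n^{-6},1-n^{-6}]$. Then $\xi_e$ equals the exponential variable $-\ln(1-U_e)$ up to a factor $1+O(n^{-8})$.

   The logarithm of a ratio of independent exponentials has bounded density. So the two arrival orders agree with probability $1-O(n^{-4})$, and then the two values of $Z$ are within a factor 2. The exceptional event contributes $o(1)$, because always $t_jW_j\le\sum_e\xi_e=O(n^2\log n)$. From now on, the $\xi_e$ are exponential.

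3. *The last components take a long time to disappear.* By memorylessness, the variables $\zeta_j=W_j(t_j-t_{j+1})$ are independent exponentials of mean 1. Extend them to an infinite such sequence, and put $\sigma_j=\zeta_1+\dots+\zeta_j$. Call $j$ *good* if $\sigma_{j-1}$ and $\sigma_j$ are within $j^{2/3}$ of $j$ and, when $j\le m$,
$$t_i-t_{j+1}\ge\frac{j}{2W_j}\ln\frac j\nu\quad\text{for all }1\le i\le j,\quad\text{where }\nu=16(i+\ln j).\tag{4}$$

   To estimate the failure probability of (4), assume $\nu<j$, condition on the process up to time $t_{j+1}$, and let $\tau$ be the right side. The $j$ rootless components have boundary weights totaling at most $2W_j$. Let $p_l$ be the probability that no boundary edge of the $l$th component arrives in the next $\tau$ units of time. Let $U$ count these untouched components. Convexity gives $\sum_lp_l\ge j\exp(-2\tau W_j/j)=\nu$.

   Finner's inequality (1992) states that $\mathbb E\prod_lf_l\le\prod_l(\mathbb Ef_l^2)^{1/2}$ for nonnegative functions of independent variables, when each variable enters at most two functions. It gives
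$$\mathbb E\,2^{-U}\le\prod_l(1-\tfrac34p_l)^{1/2}\le\exp(-3\nu/8).$$
Failure at $i$ implies $U<i$, which has probability at most $2^i\exp(-3\nu/8)\le j^{-6}$. With a Chernoff bound for the $\sigma_j$, index $j$ is good with probability $1-O(j^{-5})$. Let $J$ be the largest index that is not good, or 1 if there is none. Then $\mathbb EJ=O(1)$.

4. *$Z=O(J\log^2n)$.* Fix $1\le i\le m$, and put
$$r=\max(i,J),\qquad \Lambda(u)=\int_u^\infty W_{X(t)}\,dt,\qquad \eta(u)=\ln\frac{\Lambda(u)}r.$$
In state $j$ we have $\sigma_{j-1}\le\Lambda(u)\le\sigma_j$. Since $W_{X(t)}$ is nonincreasing,
$$(t_i-u)W_i\le\Lambda(u)\qquad(u\le t_i).\tag{5}$$
Let $\eta_0$ be a large absolute constant. If $\eta(0)\le\eta_0$, then (5) gives $t_iW_i=O(r)$. Otherwise choose $u_0$ with $\eta(u_0)=\eta_0$.

   Goodness of $r+1$ gives $\sigma_r\le4r$. So for $u\le u_0$, the state $j=X(u)$ exceeds $r$ and is good. Since $(u-t_{j+1})W_j\le\zeta_j\le2j$, inequality (4) yields
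$$(t_i-u)W_j\ge\tfrac j2\big(\ln(j/\nu)-4\big).$$
Now $\nu\le16r(2+\ln(j/r))$ and $\Lambda(u)=j(1+O(j^{-1/3}))$. In particular, $\ln(j/r)=\eta+O(1)$ and $\eta j^{-1/3}=O(1)$. As $-\eta'(u)=W_j/\Lambda(u)$ between arrivals, we obtain
$$-(t_i-u)\,\eta'(u)\ge\tfrac12\big(\eta-\ln\eta-O(1)\big)\ge\tfrac12(\eta-2\ln\eta).$$
Integrating over $[0,u_0]$ gives
$$\ln\frac{t_i}{t_i-u_0}\le\int_{\eta_0}^{\eta(0)}\frac{2\,d\eta}{\eta-2\ln\eta}\le2\ln\eta(0)+O(1).$$
The initial state $m$ is good in this case, so $\eta(0)\le\ln(2m)$. By (5) at $u_0$, we conclude that $t_iW_i=O(r\log^2n)$. Finally, $r/i\le J$.

Steps 3 and 4 give $\mathbb EZ=O(\log^2n)$, and Steps 1 and 2 complete the proof. ∎

## 3 Conclusions & Future Directions

Exact Max-Sum and Single-Linkage satisfy the same three axioms, but unless P = NP, no efficient deterministic clustering function has a ratio substantially between theirs. The axioms raise the best polynomial-time ratio for minimum $k$-cut from at most 2 to $\Theta(n^2)$. Random edge multipliers, chosen before the data are seen, bring the expected ratio down to a polylogarithm.

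Three questions remain. First, the randomized bounds $\Omega(\log n)$ and $O(\log^2n)$ do not meet. The exponent 2 comes from the factor 2 in (4), which reflects that an edge touches two components. Second, we do not know whether the lower bounds hold without Scale-Invariance. Third, we proved that a Power-Sum function is globally optimal only on the inputs of Lemma 9. Proving this for all inputs, and describing the functions on the other side of Theorem 8, would classify all clustering functions of finite ratio.

## References

M. Ackerman, S. Ben-David, and D. Loker. Characterization of linkage-based clustering. *COLT*, 2010.

F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal*, 6, 1940.

R. Bosagh Zadeh and G. Carlsson. Characterizing properties for Q-Clustering. arXiv:1210.5664, 2012.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

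O. Goldschmidt and D. S. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research*, 19, 1994.

A. Gupta, E. Lee, and J. Li. The Karger-Stein algorithm is optimal for $k$-cut. *STOC*, 2020a. arXiv:1911.09165.

A. Gupta, D. G. Harris, E. Lee, and J. Li. Optimal bounds for the $k$-cut problem. arXiv:2005.08301, 2020b.

D. G. Harris and A. Srinivasan. Improved bounds and algorithms for graph cuts and network reliability. *Random Structures & Algorithms*, 52, 2018.

D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

J. Kleinberg. An impossibility theorem for clustering. *Advances in Neural Information Processing Systems 15*, 2003.

D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

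K. Makarychev and Y. Makarychev. Certified algorithms: worst-case analysis and beyond. *ITCS*, 2020.

P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. *Algorithms*, 11, 2018.

D. Mishra and A. Quadir. Non-bossy single object auctions. *Economic Theory Bulletin*, 2, 2014.

M. Narasimhan, N. Jojic, and J. Bilmes. Q-Clustering. *Advances in Neural Information Processing Systems 18*, 2006.

S. Nath and A. Sen. Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation*, 3, 2015.

K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

H. Saran and V. V. Vazirani. Finding $k$ cuts within twice the optimal. *SIAM Journal on Computing*, 24, 1995.

R. B. Zadeh and S. Ben-David. A uniqueness theorem for clustering. *UAI*, 2009. arXiv:1205.2600.
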